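# Worst-Case Iteration Complexity of Newton's Method for Computing the Nearest Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton method of Qi and Sun for the nearest correlation matrix converges quadratically, and in their experiments it always stopped within ten iterations. We study its worst case on $n\times n$ symmetric matrices with unit diagonal and entries in $[-1,1]$. The method is run in exact arithmetic, with Armijo backtracking, from its standard starting point. We show that it reaches a residual $\epsilon$ in $O(n^2\log(n/\epsilon))$ iterations and that the factor $n^2$ is sharp. For every large $n$ we construct a matrix on which $cn^2$ iterations neither halve the dual error left by the first step nor reach the residual $n^{-C}$, where $c,C>0$ do not depend on $n$. On the same matrix the gradient method reaches this residual in $O(n\log n)$ iterations. We also construct matrices on which order $n$ consecutive full Newton steps are accepted without halving that error, and matrices on which the undamped method does not converge.

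**AMS subject classifications.** 49M15, 65Y20, 90C22, 90C25

## 1 Introduction

For a matrix $G$ in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, the nearest correlation matrix problem of Higham [9] is

$$\min\ \tfrac12\|G-X\|^2\quad\text{s.t.}\quad X_{ii}=1\ (i=1,\dots,n),\quad X\succeq0, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Write $X_+$ for the projection of $X$ onto the positive semidefinite cone and $e$ for the vector of ones. The dual of (1), studied by Malick [10] and by Boyd and Xiao [6], is

$$\min_{y\in\mathbb R^n}\ \theta(y):=\tfrac12\|(G+\operatorname{Diag}y)_+\|^2-e^Ty. \tag{2}$$

The function $\theta$ is convex. Its gradient is 1-Lipschitz and equals $F(y)-e$, where $F(y):=\operatorname{diag}(G+\operatorname{Diag}y)_+$. The gradient method with unit steps for (2) is equivalent to Higham's alternating projection method [10].

Qi and Sun [13] applied a semismooth Newton method to (2). They proved that all generalized Jacobians of $F$ at the solution are positive definite, deduced quadratic convergence, and added an Armijo line search to obtain global convergence. Borsdorf and Higham [4] improved the implementation. See [1] for a related method and [11] for a recent survey. The convergence theorem of [13] does not say how many iterations precede the quadratic phase. The experiments suggest that this number hardly depends on $n$, and one may hope to strengthen the theorem accordingly.

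Negative results are known for other problems. For linear complementarity problems, Ben Gharbia and Gilbert [2] showed that the undamped semismooth Newton method can cycle. Dussault, Frappier and Gilbert [8] showed that a line search version can need $n$ iterations in dimension $n$. Papadopoulos and Hintermüller [12] proved that on obstacle problems the active set is released one layer at a time. Cartis, Gould and Toint [7] constructed smooth nonconvex functions on which Newton's method is as slow as steepest descent. These examples do not apply to (2), where only $G$ can be chosen and $G$ determines both the objective and the starting point. We know of no earlier polynomial lower bound, or example of nonconvergence, for Newton's method on (2).

Let $\mathcal G_n$ be the set of matrices in $\mathcal S^n$ with unit diagonal and entries in $[-1,1]$. We prove that on $\mathcal G_n$, from the standard start, the worst-case number of iterations that the method spends on halving $\theta-\min\theta$ has exact order $n^2$. For a suitable polynomially small tolerance, the worst-case total lies between constant multiples of $n^2$ and $n^2\log n$. On the slow matrices Newton's method needs more iterations than the gradient method, by a factor of order at least $n/\log n$. The lower bounds assume exact arithmetic and large $n$. They make no claim about a tolerance that stays fixed as $n$ grows.

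The upper bound is the classical damped Newton argument [5, 15] combined with an $O(n)$ bound on the condition number. The main work is the lower bound, which has two parts. The first is an embedding that reproduces Newton runs on certain piecewise quadratic functions as runs on (2). It enlarges the dimension only by a constant factor, and it steers the standard starting point to a prescribed point in one step. The second is a function of $p$ variables that keeps the method busy for order $p^2$ steps. It is a sum of small independent blocks that interact only through the line search.

Section 2 states the algorithm and two perturbation lemmas. Section 3 proves the upper and lower bounds. Section 4 treats full steps and the undamped method, and Section 5 concludes.

We write $\circ$ for the Hadamard product, $\otimes$ for the Kronecker product, and $\theta^*=\min\theta$. For an orthogonal projector $P$ we put $P^\perp=I-P$.

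## 2 Preliminaries

Fix $\eta\in(0,1)$, $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. Constants may depend on these three parameters. We write $g^k=\nabla\theta(y^k)$.

**Algorithm 2.1 (Newton's method [13])**

*Step 0.* Set $y^0=e-\operatorname{diag}G$ and $k=0$.

*Step 1.* Choose $V_k$ in Clarke's generalized Jacobian $\partial F(y^k)$ and put $\eta_k=\min\{\eta,\|g^k\|\}$. Apply conjugate gradients (CG), started at zero, to $V_kd=-g^k$. Let $d^k$ be any CG iterate with

$$\|g^k+V_kd^k\|\le\eta_k\|g^k\|. \tag{3}$$

Use $d^k=-g^k$ instead if there is no such iterate, or if it violates

$$-(g^k)^Td^k\ge\eta_k\|d^k\|^2. \tag{4}$$

*Step 2.* Let $t_k$ be the largest $s\in\{1,\rho,\rho^2,\dots\}$ with $\theta(y^k+sd^k)-\theta(y^k)\le\sigma s\,(g^k)^Td^k$.

*Step 3.* Set $y^{k+1}=y^k+t_kd^k$, increase $k$, and return to Step 1.

This is Algorithm 5.1 in the 2005 preprint of [13], with the fallback direction used in its experiments. Our $\sigma$ is the number written there as $2\sigma$. For $G\in\mathcal G_n$ we have $y^0=0$. Each $V_k$ is symmetric with $0\preceq V_k\preceq I$, and each CG iterate $d$ satisfies

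$$-(g^k)^Td=d^TV_kd. \tag{5}$$

Let $\Pi(C)=C_+$. At a nonsingular $C$ the derivative $\Pi'(C)$ is given by Löwner's formula [3, Ch. V]. In an eigenbasis of $C$, it multiplies the $(i,j)$ entry of its argument by the divided difference of $\max\{0,\cdot\}$ at the $i$th and $j$th eigenvalues. In particular $\|\Pi'(C)\|\le1$. If $H$ commutes with $C$, then $\Pi'(C)H=P_CH$, where $P_C$ projects onto the positive eigenspace of $C$.

The next two estimates are standard perturbation theory. The rotation in the second proof is that of Schrieffer and Wolff [14].

**Lemma 2.2** *If all eigenvalues of $C$ have modulus at least $\Delta>0$ and $\|N\|\le\Delta/2$, then $\|\Pi'(C+N)-\Pi'(C)\|\le2\|N\|/\Delta$.*

**Proof.** We have
$$\Pi(C)=\frac C2+\frac1\pi\int_0^\infty\big(I-s\operatorname{Im}(C-\mathrm isI)^{-1}\big)\,ds.$$
Differentiating twice gives $\|\Pi''(C)\|\le\frac1\pi\int_0^\infty2s(\Delta^2+s^2)^{-3/2}ds\le1/\Delta$. On the segment from $C$ to $C+N$ the same bound holds with $\Delta/2$ in place of $\Delta$. □

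**Lemma 2.3** *Let $P$ be an orthogonal projector, let $N$ be symmetric with $\|N\|\le m$, and let $R\ge4m$. Then*
$$(N-RP^\perp)_+=(PNP)_++O(m^2/R).$$
*Suppose also that the eigenvalues of $PNP$ on the range of $P$ have modulus at least $\Delta\in(0,m]$, and that $m^2/(R\Delta)$ is small enough. Then $N-RP^\perp$ is nonsingular and*
$$\Pi'(N-RP^\perp)H=\Pi'(PNP)(PHP)+O\big(m^2\|H\|/(R\Delta)\big),$$
*where the derivative on the right is taken on the range of $P$. All constants are absolute.*

**Proof.** The matrix $W=(P^\perp NP-PNP^\perp)/R$ is skew-symmetric, and $\|W\|\le m/R$. Expanding the exponential gives
$$\exp(-W)(N-RP^\perp)\exp(W)=C_0+O(m^2/R),\qquad C_0=PNP+P^\perp(N-RI)P^\perp.$$
Now $(C_0)_+=(PNP)_+$, the map $\Pi$ is nonexpansive, and $\exp(W)=I+O(m/R)$. This proves the first claim.

In Löwner's formula for $C_0$, the divided differences are $O(m/R)$ between the two blocks and zero within the second block. Lemma 2.2 then gives the second claim. □

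## 3 Newton's method

### 3.1 An upper bound

**Lemma 3.1** *Let $G\in\mathcal G_n$ and $\mu_0=(1-\eta)^2/(6n)$. If $\|\nabla\theta(y)\|<\eta$, then $V\succeq\mu_0I$ for all $V\in\partial F(y)$, and $\theta(y)-\theta^*\le\|\nabla\theta(y)\|^2/\mu_0$.*

**Proof.** Put $C=G+\operatorname{Diag}y$ and $X=C_+$. Then $1-\eta<X_{ii}<2$, so $|X_{ij}|\le2$ and the eigenvalues of $C$ are at most $2n$. From $(CX)_{ii}=(X^2)_{ii}\ge0$ we get $C_{ii}X_{ii}\ge-2n$. By Gershgorin's theorem, the spectrum of $C$ lies in $[-L,L]$ with $L=3n/(1-\eta)$.

Let $y'$ also satisfy $\|\nabla\theta(y')\|<\eta$, and put $C'=G+\operatorname{Diag}y'$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $C$ and $C'$. For $a,b\in[-L,L]$ we have $(a_+-b_+)(a-b)\ge a_+(a-b)^2/(2L)$. Hence
$$\begin{aligned}\langle F(y)-F(y'),y-y'\rangle&=\sum_{i,j}\big((a_i)_+-(b_j)_+\big)(a_i-b_j)(u_i^Tv_j)^2\\&\ge\frac1{2L}\operatorname{tr}\big(X(C-C')^2\big)\ \ge\ \mu_0\|y-y'\|^2.\end{aligned}$$
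This holds for all pairs in the open set $\{\|\nabla\theta\|<\eta\}$, which gives the bound on $V$. Taking $y'$ to be the minimizer $y^*$ gives $\|y-y^*\|\le\|\nabla\theta(y)\|/\mu_0$. The second claim follows by convexity. □

**Proposition 3.2** *There is $c>0$ such that for all $G\in\mathcal G_n$ and $k\ge0$, Algorithm 2.1 satisfies*
$$\theta(y^{k+1})-\theta^*\le(1-c/n^2)\big(\theta(y^k)-\theta^*\big).$$
*For $0<\epsilon\le1/2$, it reaches $\|g^k\|\le\epsilon$ in $O(n^2\log(n/\epsilon))$ iterations.*

**Proof.** Since $\frac12\|C_+\|^2\ge\operatorname{tr}C-n/2$ for every $C\in\mathcal S^n$, we have $\theta\ge0$. Thus $\theta(y^k)-\theta^*\le\theta(0)\le n^2/2$.

Drop the index $k$ and put $D=-g^Td$. The Lipschitz bound gives $t\ge\min\{1,\rho D/\|d\|^2\}$. So $\theta$ decreases by at least
$$\sigma D\min\{1,\rho D/\|d\|^2\}.$$
For a CG direction, (3) and (5) give $D\ge\|Vd\|^2\ge(1-\eta)^2\|g\|^2$. For the fallback, $D=\|g\|^2=\|d\|^2$.

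If $\|g\|\ge\eta$, then $D/\|d\|^2\ge\eta$ by (4). The decrease is then at least a positive constant, which suffices.

If $\|g\|<\eta$, Lemma 3.1 gives $D/\|d\|^2\ge\mu_0$ and $\|g\|^2\ge\mu_0(\theta-\theta^*)$. The decrease is at least $\sigma\rho(1-\eta)^2\mu_0^2(\theta-\theta^*)$.

The iteration count follows from $\|g\|^2\le2(\theta-\theta^*)$. □

### 3.2 Piecewise quadratic models

A *model* is a function on $\mathbb R^p$ of the form

$$\varphi(z)=\beta^Tz+\frac\mu2\|z\|^2+\frac12\sum_j\big(r_j(z)\big)_+^2,\qquad r_j(z)=a_j^Tz-\tau_j,\qquad\mu=\frac{20}p, \tag{6}$$

where $a_j\ge0$ and $e^Ta_j=1$. We call the $r_j$ *hinges*. We require that they can be split into at most four classes, such that within each class the vectors $a_j$ have disjoint supports. A hinge is *active* where it is positive.

At a point $z$ where no hinge vanishes, define
$$d(z)=-\nabla^2\varphi(z)^{-1}\nabla\varphi(z),\qquad D(z)=-\nabla\varphi(z)^Td(z),$$
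$$B(z,s)=\varphi(z+sd(z))-\varphi(z)+sD(z),\qquad E(z,s)=B(z,s)-(1-\sigma)sD(z).$$
Then $B\ge0$, and the Armijo test for the step size $s$ reads $E(z,s)\le0$. The *Newton point* $z+d(z)$ depends only on the set of active hinges.

A *run* is a sequence $z^{k+1}=z^k+t_kd(z^k)$, $1\le k\le\bar k$, with $t_k\in(0,1]$. We allow $\bar k=\infty$. We consider three conditions, each required for all $k\le\bar k$.

**(R1)** The numbers $\|\beta\|$, $|\tau_j|$, $\|z^k\|$ and $\|z^k+d(z^k)\|$ are at most $p^2$, and $|r_j(z^k)|\ge p^{-2}$.

**(R2)** The number $S:=e^T(\beta+\mu z^1)+\sum_jr_j(z^1)$ satisfies $S\ge1$ and $S\ge1+e^T(z^{k+1}-z^1)/p$.

**(R3)** The step $t_k$ is a power of $\rho$, and $E(z^k,t_k)\le-p^{-2}$. If $t_k<1$, then $E(z^k,t_k/\rho)\ge p^{-2}$.

**Proposition 3.3** *There is an absolute constant $C_1$ such that the following holds for all large $p$, with $\lambda=p^{C_1}$. Given a run satisfying (R1)–(R3) and any $n\ge16p$, there is $G\in\mathcal G_n$ on which Algorithm 2.1 takes the step sizes $1,t_1,\dots,t_{\bar k}$. For $0\le k\le\bar k$, the map $F$ is differentiable at $y^k$, the fallback is not used, and $\|g^k\|<\eta$. Moreover $\|g^0\|\ge1/\lambda$, and for $1\le k\le\bar k$,*

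$$\begin{aligned}\lambda^2\big(\theta(y^k)-\theta(y^{k+1})\big)&=\varphi(z^k)-\varphi(z^{k+1})+O(p^{-10}),\\4\lambda\|g^k\|&=\|\nabla\varphi(z^k)\|+O(p^{-10}).\end{aligned} \tag{7}$$

*Without (R3), the same conclusions hold if these step sizes are prescribed in place of Step 2.*

**Proof.** Let $T$ be a large fixed power of $p$, and put $R=T+T/p$ and $\lambda=T^4$. We write $O^*(x)$ for a quantity of norm at most $p^cx$, where $c$ is absolute and independent of the exponent of $T$. That exponent is chosen last, so $O^*(1/T)$ can be made smaller than any prescribed negative power of $p$. We write $Z=\operatorname{Diag}z$, and similarly $Z^0$ and $Z^1$.

*(a) One more hinge.* Add to $\varphi$, as a fifth class, the hinge
$$r_0(z)=e^T(z-z^1)/p-S.$$
By (R2) it is at most $-1$ along the run. It therefore changes neither the run nor $E(z^k,t_k)$, and it can only increase $E(z^k,t_k/\rho)$. From now on sums over hinges include $r_0$. The vector
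$$h=\beta+\mu z^1+\sum_jr_j(z^1)a_j$$
then satisfies $e^Th=0$ and $h=O^*(1)$.

*(b) Sixteen blocks.* Let $P$ be the rank-two projector with entries $P_{ij}=(2/p)\cos(\pi(i-j)/p)$. Put
$$L=I-P^\perp\circ P^\perp=(4/p)I-P\circ P.$$
The nonnegative matrix $P\circ P$ has row sums $2/p$, so $L\succeq(2/p)I$. Define $\zeta=O^*(1)$ by $5L\zeta=\beta-30p\,e$. Set
$$H_l=\tfrac85\lambda p\,P-RP^\perp+\operatorname{Diag}\zeta\quad(1\le l\le5),\qquad H_l=N_l-RP_l^\perp\quad(6\le l\le15).$$
Here $P_l=P$ for $l\le10$, and $N_l=3p^2P$ for $6\le l\le10$. The indices $11,\dots,15$ correspond to the five classes of hinges. With $v_j$ the entrywise square root of $a_j$, and with sums over the class, we put
$$P_l=\sum_jv_jv_j^T,\qquad N_l=-\sum_j\tau_jv_jv_j^T.$$
Since the supports are disjoint, $P_l$ is a projector and $P_l(N_l+Z)P_l=\sum_jr_j(z)v_jv_j^T$.

Define a symmetric matrix $\mathcal L$ by
$$\mathcal Lz=\sum_{l=6}^{15}\operatorname{diag}\big(P_lZP_l^\perp+P_l^\perp ZP_l\big).$$
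Then $\mathcal Le=0$ and $z^T\mathcal Lz=2\sum_l\|P_lZP_l^\perp\|^2$. The term with $P_{15}=ee^T/p$ shows that $\mathcal L\succeq(2/p)I$ on $e^\perp$. So there is $w=O^*(1)$ with

$$(T/R)\,\mathcal Lw=h. \tag{8}$$

Put $z^0=Te+z^1+w$. Let $H_{16}$ be the diagonal matrix for which

$$\sum_{l=1}^{16}\operatorname{diag}(H_l+Z^0)=16\lambda e. \tag{9}$$

We have $\sum_{l\le15}\operatorname{diag}P_l\ge21e/p$ and $R-T=T/p$. So the first fifteen terms of (9) add up to at least $16\lambda+6T/p-O^*(1)$ in each entry. Hence $H_{16}+Z^0\preceq-(5T/p)I$. Every point $z$ used below lies within $O^*(1)$ of the segment $[0,Te]$, and therefore $H_{16}+Z\prec0$ at all of them.

*(c) The matrix $G$.* Let $4U$ be the Sylvester–Hadamard matrix of order 16. Index its rows by $x\in\{0,1\}^4$, and order its columns so that the first five are $1,(-1)^{x_1},\dots,(-1)^{x_4}$. Set
$$G=\lambda^{-1}(U\otimes I)\Big[\bigoplus_{l=1}^{16}(H_l+Z^0)\Big](U\otimes I)^T.$$
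By (9), $G$ has unit diagonal. If $x$ and $x'$ differ in $\nu$ places, the entry of $G$ in position $((x,i),(x',j))$ is
$$(1-2\nu/5)\cos(\pi(i-j)/p)+O^*(T/\lambda).$$
Off the diagonal, the main term has modulus at most $\max\{3/5,\cos(\pi/p)\}$. Thus $G\in\mathcal G_{16p}$. For larger $n$ we append an identity block, whose dual variables stay zero.

Put
$$\psi(z)=\tfrac12\sum_l\|(H_l+Z)_+\|^2-16\lambda e^Tz,\qquad\Phi=\nabla\psi.$$
Let $\mathbf 1\in\mathbb R^{16}$ be the vector of ones. For $y=\mathbf 1\otimes(z-z^0)/\lambda$ we have

$$\theta(y)=\lambda^{-2}\psi(z)+\text{const},\qquad\nabla\theta(y)=\mathbf 1\otimes\Phi(z)/(16\lambda). \tag{10}$$

If all $H_l+Z$ are nonsingular, then $F$ is continuously differentiable near $y$, and $F'(y)$ acts on the subspace $\mathbf 1\otimes\mathbb R^p$ as $\Phi'(z)/16$. The CG iterates stay in this subspace. We may therefore follow the algorithm in the variable $z$, starting at $z^0$.

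*(d) Comparison with the model.* For $l\le5$, use $C_+=C+(-C)_+$ and apply Lemma 2.3 to $-(H_l+Z)$, with the roles of $P$ and $P^\perp$ exchanged. The compression of $RP^\perp-\operatorname{Diag}(\zeta+z)$ to the range of $P^\perp$ has eigenvalues at least 1. So $H_l+Z$ is nonsingular, and

$$\operatorname{diag}(H_l+Z)_+=\tfrac{16}5\lambda e+L(\zeta+z)+O^*(T^{-2}), \tag{11}$$

with derivative $L+O^*(T^{-2})$. The other blocks have positive semidefinite derivatives. Hence $\Phi'\succeq(9/p)I$ at those of our points where all blocks are nonsingular.

Also $\Phi=O^*(T)$ at our points, so $\|\nabla\theta\|=O^*(T^{-3})<\eta$. Where all blocks are nonsingular, it follows that (3) is achievable and that (4) holds by (5). In the variable $z$, the inexactness allowed by (3) changes the direction by $O^*(T^{-2})$.

Now let $\|z\|\le2p^2$. By Lemma 2.3, up to $O^*(1/T)$, each of the blocks $6,\dots,10$ contributes $6p\,e+(P\circ P)z$ to $\Phi(z)$. The blocks $11,\dots,15$ together contribute $\sum_j(r_j(z))_+a_j$. Since $5L+5P\circ P=\mu I$, we obtain

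$$\Phi(z)=\nabla\varphi(z)+O^*(1/T). \tag{12}$$

If also $|r_j(z)|\ge p^{-2}/2$ for all $j$, the same lemma shows that all blocks are nonsingular and

$$\Phi'(z)=\nabla^2\varphi(z)+O^*(1/T). \tag{13}$$

*(e) The first step.* Fix $6\le l\le15$, and put $C=H_l+Z^0$ and $W=\operatorname{Diag}w$. Then $C$ is within $O^*(1)$ of $TP_l-(T/p)P_l^\perp$. It is therefore nonsingular, and Lemma 2.2 gives
$$\Pi'(C)W=P_lWP_l+(T/R)\big(P_lWP_l^\perp+P_l^\perp WP_l\big)+O^*(1/T).$$

Next write $\tilde C=C-TI=N-RP_l^\perp$, where $N=N_l+Z^1+W$. Let $m=\|N\|+1$. The eigenvalues of $\tilde C$ lie within $m$ of $0$ or of $-R$, and $P_C$ selects the first group. By Lemma 2.3,
$$\Pi'(C)\tilde C=P_C\tilde C=2(\tilde C+mI)_+-(\tilde C+2mI)_+=P_lNP_l+O^*(1/T).$$
Since $C_+=\Pi'(C)C$, these two formulas yield
$$\begin{aligned}C_++\Pi'(C)(Z^1-Z^0)&=\Pi'(C)(\tilde C-W)\\&=P_l(N_l+Z^1)P_l-\tfrac TR\big(P_lWP_l^\perp+P_l^\perp WP_l\big)+O^*(1/T).\end{aligned}$$
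Take diagonals, sum over $l$, and use (11) and (8). The result is
$$\Phi(z^0)+\Phi'(z^0)(z^1-z^0)=h-(T/R)\mathcal Lw+O^*(1/T)=O^*(1/T).$$
So the first direction $d$ satisfies $z^0+d=z^1+O^*(1/T)$.

It remains to check that this step is accepted. Let $\varrho=\sum_{l\le15}\operatorname{rank}P_l$. By (11) and the form of the other blocks, $e^T\Phi(se)=\varrho s+O^*(1)$ for $0\le s\le T$. The map $\Phi$ is 16-Lipschitz, $z^0=Te+O^*(1)$, and $d=-Te+O^*(1)$. Hence
$$\psi(z^0)-\psi(z^0+d)=\tfrac12\varrho T^2+O^*(T),\qquad-\Phi(z^0)^Td=\varrho T^2+O^*(T).$$
As $\sigma<1/2$, the full step passes the Armijo test. The second formula also gives $\|\Phi(z^0)\|\ge4$, that is, $\|g^0\|\ge1/\lambda$.

*(f) The later steps.* By (R1), (12), (13) and part (e), there is $\delta=O^*(1/T)$, independent of $k$, with two properties. The first iterate is within $\delta$ of $z^1$. From any point within $p^{-2}/2$ of $z^k$, the computed Newton point is within $\delta$ of $z^k+d(z^k)$. The second property holds because the model has the same Newton point throughout this ball.

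Suppose that the $k$th iterate is within $\delta$ of $z^k$. For every $s\in[0,1]$, the trial point is then within $(1-s)\delta+s\delta=\delta$ of $z^k+sd(z^k)$. By (12), the Armijo function of $\psi$ differs from $E(z^k,s)$ by $O^*(1/T)$.

By (R3), the step $t_k$ is accepted, and $t_k/\rho$ is rejected if $t_k<1$. All longer trial steps are then rejected too, because the Armijo function is convex in $s$ and vanishes at zero. Thus the next iterate is within $\delta$ of $z^{k+1}$, and the induction continues. Finally, (7) follows from (10) and (12). □

### 3.3 An oscillator in three variables

We now build a block on which short Newton steps produce a periodic motion. The iterate creeps along a line until two hinges become inactive at once. The Newton direction then becomes very long, and one step throws the iterate onto a mirror image of the line. If that one step is too short, the motion ends and the iterate slides toward a distant minimizer.

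Fix a power $\omega$ of $\rho$ with $\omega\le1/4$. Let $K$ be a large integer, and let $t$ be the power of $\rho$ with
$$K\mu\le t<K\mu/\rho.$$
In Sections 3.3 and 3.4, $o(1)$ denotes a quantity $x$ with $\lim_{K\to\infty}\limsup_{p\to\infty}|x|=0$, uniformly in all indices. Statements hold for large $K$ and then for $p$ large in terms of $K$. Constants in $O(\cdot)$ do not depend on $K$. Note that $Kt\to0$ as $p\to\infty$.

**Lemma 3.4** *Let $t'\in\{t,\omega t\}$ and $\Lambda=9+o(1)$. There are an affine path $X(\ell)$ in $\mathbb R^3$ and a function $\chi$ on $\mathbb R^3$ with the properties below. The function has the form (6), with four hinges and $\mu=20/p$, and is invariant under the reflection $z_1\leftrightarrow z_2$.*

*(a) For $1+\omega t\le\ell\le10$ and $s\le t$, a Newton step of size $s$ maps $X(\ell)$ to $X((1-s)\ell)$. Moreover*
$$D(X(\ell))=\big(\tfrac{13}{32}+o(1)\big)\ell^2,\qquad B(X(\ell),s)\le\tfrac12s^2D(X(\ell)).$$

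*(b) A step of size $t'$ maps $X(1)$ to the reflection of $X(\Lambda)$. Moreover*
$$t'D(X(1))=\tfrac34+o(1),\quad B(X(1),t')=17+o(1),\quad B(X(1),t'/\rho)\ge17\rho^{-2}-o(1).$$

*(c) Let $t'=t$ and $1-t\le\ell\le1$. Then $tD(X(\ell))$ and $B(X(\ell),\omega t)$ are $O(1)$. A step of size $\omega t$ maps $X(\ell)$ to a point $Y$ with $tD(Y)=\frac34+o(1)$. The active set is constant on the segment from $Y$ to the minimizer of $\chi$.*

*(d) At the points $X(\ell)$ with $\ell\in[1-t,1]\cup[1+\omega t,10]$, and on the segment in (c), every hinge has modulus at least $\omega t/32$, $e^Tz=O(1)$, and $z$ and $z+d(z)$ are $O(p)$. The coefficients of $\chi$, and the values of the hinges at these $X(\ell)$, are $O(1)$.*

**Proof.** We use the coordinates $u_1=a_1^Tz$, $u_2=a_2^Tz$, $x=\nu^Tz$, where
$$a_1=(\tfrac12,\tfrac16,\tfrac13)^T,\qquad a_2=(\tfrac16,\tfrac12,\tfrac13)^T,\qquad\nu=(1,1,-2)^T/\sqrt6.$$
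Newton steps, $D$ and $B$ do not depend on the choice of linear coordinates. The reflection exchanges $u_1$ and $u_2$ and fixes $x$. We have $e^Tz=\frac32(u_1+u_2)$ and
$$\|z\|^2=\tfrac34(7u_1^2-10u_1u_2+7u_2^2)+x^2.$$
Put $\alpha=t'/\mu\ge\omega K$, $b=105/(4\alpha)=o(1)$ and $\varepsilon=\omega t/16$. With $\gamma>0$ to be chosen, let
$$\chi_0=-b(u_1+u_2)+\gamma x+\tfrac\mu2\|z\|^2,\qquad q_0=\chi_0+\tfrac12(u_1^2+u_2^2).$$

*The path.* Set $X(1)=(1,-\varepsilon,0)$. The Newton direction of $\chi_0+\frac12u_1^2$ at this point is
$$\Big(O(1),\ \frac{4b}{21\mu}+O(1),\ -\frac\gamma\mu\Big).$$
A step of size $t'$ therefore leads to a point $(c_1,c_2,-\alpha\gamma)$. Here $c_1=1+O(t)$ and $c_2=5+O(t)$, and neither depends on $\gamma$. Set $X(\Lambda)=(c_2,c_1,-\alpha\gamma)$. This determines the affine path $X$.

*The remaining hinges.* With gradients taken in the coordinates $(u_1,u_2,x)$, let
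$$(h_1,h_2,h_3)=\Lambda\nabla q_0(X(1))-\nabla q_0(X(\Lambda)).$$
Then $h_1=4+o(1)$ and $h_2=-1+o(1)$ do not depend on $\gamma$, and $h_3=(\Lambda-1+t')\gamma$. Put $h_0=h_1+h_2$ and $\kappa=h_0/(c_1+\Lambda\varepsilon)$. Both equal $3+o(1)$. Define
$$w_1=-\kappa\varepsilon+\big(h_1(u_1-1)+h_2(u_2+\varepsilon)+h_3x\big)/h_0,$$
and let $w_2$ be its reflection.

We choose $\gamma$ so that $w_1(X(\Lambda))=\kappa c_1$. This condition reads
$$(\Lambda-1+t')\alpha\gamma^2=h_1(c_2-1)+(h_2-h_0\kappa)(c_1+\varepsilon).$$
The right side equals $6+o(1)$ and does not depend on $\gamma$. So there is a positive solution, with $\alpha\gamma^2=\frac34+o(1)$ and $\gamma=o(1)$. Now put
$$\chi=\chi_0+\tfrac12\big((u_1)_+^2+(u_2)_+^2+(w_1)_+^2+(w_2)_+^2\big).$$
In the variable $z$, the coefficient vector of $w_1$ is
$$(h_1a_1+h_2a_2+h_3\nu)/h_0=(\tfrac{11}{18},\tfrac1{18},\tfrac13)^T+o(1).$$
It is positive and its entries sum to one. Thus $\chi$ has the required form.

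From now on we use the coordinates $(u_1,u_2,\xi)$ with $\xi=x/(\alpha\gamma)$. Up to $o(1)$ in each coefficient,

$$\begin{gathered}X(\ell)=(1,0,0)+\tfrac{\ell-1}8(4,1,-1),\qquad\nabla\chi(X(1))=(1,0,\tfrac34),\\w_1=\tfrac13(4u_1-u_2-4)+2\xi,\qquad w_2=\tfrac13(4u_2-u_1-4)+2\xi.\end{gathered} \tag{14}$$

*Proof of (a).* On the path we have $w_1=\kappa u_2$ exactly, because this holds at $\ell=1$ and at $\ell=\Lambda$. Also
$$u_2(X(\ell))=-\varepsilon+(\ell-1)\big(\tfrac18+o(1)\big).$$
So $u_2\le-\varepsilon$ for $\ell\le1$, and $u_2\ge\varepsilon/2$ for $\ell\ge1+\omega t$. For $1-t\le\ell\le10$, (14) gives $u_1>1/2$ and $w_2<-1$.

Let $q=q_0+\frac12w_1^2$. Then $\chi=q$ near $X(\ell)$ for $1+\omega t\le\ell\le10$, and $\chi\le q$ at $X(\ell)$ for $1-t\le\ell\le10$. By construction $w_1(X(\Lambda))-\Lambda w_1(X(1))=h_0$. With the definition of $(h_1,h_2,h_3)$, this gives $\nabla q(X(\Lambda))=\Lambda\nabla q(X(1))$.

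Hence $\nabla q(X(\ell))=\ell\,\nabla q(X(1))$ for all $\ell$, and $X(0)$ minimizes $q$. The formula for the step and the bound on $B$ follow. Since $\nabla q(X(1))=(1,0,\frac34)+o(1)$, we get $D(X(\ell))/\ell^2=\frac18(4-\frac34)+o(1)$.

*Proof of (b).* At $X(1)$ only $u_1$ is active, so the step is the one used to define $X(\Lambda)$. Thus $t'd=(0,5,-1)+o(1)$, and (14) gives $t'D=\frac34+o(1)$.

Consider a step of size $st'$ with $0\le s\le1/\rho$. Along it, $u_1$ stays active and $w_1$ stays inactive. The quadratic piece at $X(1)$ contributes $\frac12(st')^2D=o(1)$ to $B$. The hinges $u_2$ and $w_2$ contribute the rest, so

$$B(X(1),st')=\tfrac{25}2s^2+\tfrac12\big(\tfrac{14}3s-\tfrac53\big)_+^2+o(1). \tag{15}$$

The main term equals 17 at $s=1$ and is at least $17s^2$ for $s\ge1$.

*Proof of (c).* The point $X(\ell)=X(1)+O(t)$ has the same active set as $X(1)$, and hence the same Newton point. The computation in (b) applies to it and gives the two bounds. It also gives $Y=(1,5\omega,-\omega)+o(1)$. At $Y$ both $u_i$ are positive, $w_1=-\frac{11}3\omega+o(1)$, and $w_2\le-\frac12+o(1)$.

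The minimizer of $q_0$ has $u_1=u_2=b/(1+3\mu/2)$ and $\xi=-1/t$. There both $w_i$ are below $-1$. So exactly $u_1$ and $u_2$ are active on the segment from $Y$ to this point, and this point minimizes $\chi$. At $Y$ the $u$-variables contribute $O(1)$ to $D$, and the $x$-variable contributes $(\gamma+\mu x)^2/\mu$. Hence $tD(Y)=\alpha\gamma^2+O(t)$.

Part (d) can be read off from these formulas, using $b>t$ for large $p$. □

We call $\chi$ an *oscillator*, and we call a step from $X(\ell)$ with $\ell\le1$ a *jump*. By symmetry we may ignore the reflections. The scaled function $A^2\chi(z/A)$, said to have *amplitude* $A$, has the same $a_j$ and $\mu$. Its iterates are multiplied by $A$, and $D$ and $B$ are multiplied by $A^2$.

### 3.4 The lower bound

We use two families of oscillators. The *regulators* take turns jumping, one per iteration, and force the line search to return a prescribed step size. They make no net progress, so the decrease required by the Armijo test must come from elsewhere. It is supplied by the *reserves*, whose period is one step shorter. As their phase drifts, the reserves meet a short step one after another and start sliding.

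**Proposition 3.5** *There are $c_0,c_1,c_2>0$ with the following property. For every large $p$, some model has a run of length $\bar k\ge c_0p^2$ that satisfies (R1)–(R3) and*
$$c_1\le\varphi(z^k)-\varphi(z^{k+1})\le c_2,\qquad\|\nabla\varphi(z^k)\|\ge c_1\qquad(1\le k\le\bar k).$$

**Proof.** Put
$$Q=\Big\lfloor\frac{\ln9}{Kt}\Big\rfloor,\qquad N=KQ,\qquad\bar k=Q(N-1).$$
For every integer $k$, let $t_k=\omega t$ if $Q$ divides $k$, and $t_k=t$ otherwise. We call these steps *short* and *long*. Define
$$\varpi=\prod_{k=1}^Q(1-t_k)^2,\qquad\Omega=\frac1{1-\varpi}.$$
As $p\to\infty$ we have $Nt\to\ln9$ and $\varpi\to81^{-1/K}$. Thus $1/\Omega=o(1)$. Define $A>0$ by

$$17A^2+\tfrac34\Omega=\frac{17A^2}{(1-\sigma)\sqrt\rho}. \tag{16}$$

Then $A^2$ is a fixed positive multiple of $\Omega$.

*The model.* Let $\varphi$ be the sum of the following functions of disjoint groups of variables.

1. There are $N$ regulators. Regulator $i$ has $t'=t_i$, amplitude $A\sqrt{t_i/t}$, and $1/\Lambda=\prod_{i<k<i+N}(1-t_k)$.
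2. There are $N-1$ reserves. Each has $t'=t$, amplitude 1, and $1/\Lambda=(1-t)^{N-2-K}(1-\omega t)^K$.
3. Each of the remaining $m=p-3(2N-1)$ coordinates carries the function $-z+\frac\mu2z^2+\frac12z_+^2$. We call these coordinates *starters*.

All values of $\Lambda$ are $9+o(1)$. We have $m\ge p/2$ because $N\le(p\ln9)/(20K)$. No block has more than four hinges, so $\varphi$ is a model.

Number each family from 1. Oscillator $i$ of either family starts at its own point $X(\ell)$ with $1/\ell=\prod_{1\le k<i}(1-t_k)$, scaled by its amplitude. Each starter begins where its derivative equals the number $g_0>0$ given by

$$\frac{t\,m\,g_0^2}{1+\mu}=\tfrac34\Omega. \tag{17}$$

This defines $z^1$. We first follow the run with the steps $t_k$, and then verify that the line search selects them.

*The motion.* The blocks move independently. The starters remain above their minimizer $1/(1+\mu)$, on a single quadratic piece. By Lemma 3.4(a), oscillator $i$ arrives at $X(1)$ at time $i$. Before such an arrival its parameter satisfies $\ell\ge1/(1-\omega t)>1+\omega t$, as the lemma requires. By part (b) and the choice of $\Lambda$, regulator $i$ jumps from $X(1)$ exactly at the times $k\equiv i\pmod N$.

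Suppose that a reserve jumps from $X(1)$ at a long step $k$. Exactly $K$ of the steps $k,\dots,k+N-1$ are short. There are two cases.

- If step $k+N-1$ is long, all $K$ short steps occur strictly in between. The reserve is then back at $X(1)$ at time $k+N-1$.
- If step $k+N-1$ is short, only $K-1$ short steps occur in between, and step $k+N-2$ is long. The parameter $\ell$ equals $1/(1-\omega t)$ before that long step and $(1-t)/(1-\omega t)\in[1-t,1]$ after it.

So reserve $i$ jumps at the times $k\equiv i\pmod{N-1}$ until one of these steps is short. Then Lemma 3.4(c) applies, and the reserve stays on one quadratic piece from that time on. We say that it is *released*.

Since $Q$ and $N-1$ are coprime, the times $Q,2Q,\dots,(N-1)Q$ are distinct modulo $N-1$. Each of them therefore releases exactly one reserve.

*The value of $D$.* The functions $D$ and $B$ are sums over the blocks. Fix $k\le\bar k$.

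The jumping regulator contributes $(\frac34+o(1))A^2$ to $tD(z^k)$. For $1\le j<N$, the regulator due to jump $j$ steps later has $\ell=(1+o(1))\exp(jt)$. Only $K$ regulators have amplitude different from $A$, and $Kt\to0$. So the regulators together contribute
$$\Big(\frac34+\frac{13}{32}\int_0^{\ln9}\exp(2s)\,ds+o(1)\Big)A^2=(17+o(1))A^2.$$
The reserves not yet released contribute $O(Nt+1)=O(1)$.

On a quadratic piece, a step of size $s$ multiplies $D$ by $(1-s)^2$. For integers $j$ with $jQ<k$, put
$$\pi_{jk}=\prod_{jQ<i<k}(1-t_i)^2.$$
The reserve released at time $jQ$ contributes $(\frac34+o(1))\pi_{jk}$. By (17) the starters contribute $\frac34\sum_{j\le0}\pi_{jk}$. The sum of $\pi_{jk}$ over all $j$ with $jQ<k$ is geometric, with ratio $\varpi$ and first term in $[\varpi,1]$. It therefore lies in $[\Omega-1,\Omega]$.

Adding these contributions and using (16), we obtain

$$(1-\sigma)\,tD(z^k)=\big(17\rho^{-1/2}+o(1)\big)A^2. \tag{18}$$

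*Condition (R3).* The jumping regulator contributes $(17+o(1))A^2t_k/t$ to $B(z^k,t_k)$. At most one reserve jumps, and it contributes $O(1)$. All other blocks together contribute at most $\frac12t_k^2D(z^k)=O(tA^2)$. Hence

$$B(z^k,t_k)=(17+o(1))A^2\,t_k/t. \tag{19}$$

For the trial step $t_k/\rho$ we keep only the jumping regulator, since the other contributions to $B$ are nonnegative. With (18) and Lemma 3.4(b), this gives
$$E(z^k,t_k)=17A^2\frac{t_k}t\big(1-\rho^{-1/2}+o(1)\big),$$
$$E(z^k,t_k/\rho)\ge17A^2\frac{t_k}t\big(\rho^{-2}-\rho^{-3/2}-o(1)\big).$$
The first quantity is negative and the second is positive, and both stay away from zero as $p\to\infty$. This proves (R3).

*Condition (R2).* Each starter contributes $g_0$ to $S$. From (17), $m\ge p/2$ and $pt\ge20K$, we get $mg_0\ge\sqrt{K\Omega}/t$. By Lemma 3.4(d), the oscillators contribute $O(NA)=O(\sqrt\Omega/t)$. So $S\ge1/t$ when $K$ is large.

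We now fix $K$ large enough for all the estimates above. As $p\to\infty$, the number $S$ tends to infinity, while $e^Tz^k/p$ stays bounded uniformly in $k$. This proves (R2).

*The remaining claims.* By Lemma 3.4(d), the hinges have modulus at least a constant times $1/p$ along the run. The norms in (R1) are at most a constant times $p^{3/2}$. This proves (R1).

The decrease at step $k$ lies between $\sigma t_kD(z^k)$ and $t_kD(z^k)$. Also $\|\nabla\varphi(z^k)\|^2\ge\mu D(z^k)$. Since $t$ and $\mu$ both have order $1/p$, (18) gives the stated bounds. Finally $Q$ and $N$ have order $p$, so $\bar k$ has order $p^2$. □

We can now prove the main result.

**Theorem 3.6** *There are $c,C>0$ such that for every sufficiently large $n$ there is $G\in\mathcal G_n$ on which Algorithm 2.1 satisfies*
$$\theta(y^k)-\theta^*\ge\tfrac12\big(\theta(y^1)-\theta^*\big)\quad\text{and}\quad n^{-C}<\|g^k\|<\eta\qquad\text{for all }0\le k\le cn^2.$$
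*This holds for every choice of CG iterates allowed by (3), including exact solves. The map $F$ is differentiable at all these iterates, and the fallback is never used.*

**Proof.** Take $p=\lfloor n/16\rfloor$ and apply Proposition 3.3 to the run of Proposition 3.5. By (7), each of the steps $1,\dots,\bar k$ lowers $\lambda^2\theta$ by an amount in $[c_1/2,2c_2]$. Therefore, for $1\le k\le\bar k$,
$$\lambda^2\big(\theta(y^1)-\theta^*\big)\ge c_1\bar k/2,\qquad\lambda^2\big(\theta(y^1)-\theta(y^k)\big)\le2c_2k.$$
The first claim follows for $k\le c_1\bar k/(8c_2)$. The lower bound on the residual follows from (7) and $\|g^0\|\ge1/\lambda$, because $\lambda$ is a fixed power of $p$. The other statements are part of Proposition 3.3. □

Thus the factor $1-c/n^2$ in Proposition 3.2 cannot be improved, apart from the value of $c$. The theorem also gives a comparison with the gradient method.

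**Corollary 3.7** *For large $n$ and the tolerance $n^{-C}$ of Theorem 3.6, the worst-case iteration count of Algorithm 2.1 on $\mathcal G_n$ is at least $cn^2$ and at most $O(n^2\log n)$. On the matrices of Theorem 3.6, the gradient method $y^{k+1}=y^k-\nabla\theta(y^k)$ with $y^0=0$ reaches this tolerance in $O(n\log n)$ iterations.*

**Proof.** The first statement combines Theorem 3.6 and Proposition 3.2.

The map $y\mapsto y-\nabla\theta(y)$ is nonexpansive. So the residuals of the gradient method do not increase, and they stay below $\eta$. By Lemma 3.1, each step lowers $\theta$ by at least $\frac12\|\nabla\theta\|^2\ge\frac12\mu_0(\theta-\theta^*)$. The count follows as in Proposition 3.2. □

## 4 Extensions

### 4.1 The case of full steps

Theorem 3.6 exploits backtracking. The next example does not. It applies to every variant of the method that takes the full Newton step whenever that step passes the Armijo test.

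**Theorem 4.1** *There are $c,C>0$ such that for every sufficiently large $n$ there is $G\in\mathcal G_n$ with the following property. For all $0\le k\le cn$, Algorithm 2.1 takes the full Newton step, and*
$$\theta(y^k)-\theta^*\ge\tfrac12\big(\theta(y^1)-\theta^*\big),\qquad n^{-C}<\|g^k\|<\eta.$$

**Proof.** Let $p=\lfloor n/16\rfloor$ and $m=3\lfloor\delta p\rfloor$, with a small constant $\delta>0$. Consider the model

$$\varphi(z)=\sum_{j=1}^m\Big(z_j+\tfrac12(z_j)_+^2\Big)+\frac12\sum_{j=1}^{m-1}\Big(\frac{2z_j+z_{j+1}}3-9\Big)_+^2+\frac\mu2\|z\|^2. \tag{20}$$

Its hinges fall into three classes. Start with $(-1,1,16,-1,1,16,\dots)$ in the first $m$ coordinates and zero in the others, which stay zero. Take full steps.

We claim that at time $k$ each of the first $m$ coordinates either equals $-1/\mu$ or is within $O(\mu)$ of $-1$, $1$ or $16$. We also claim that the value 1 occurs only at positions $j\equiv k+1$, and the value 16 only at positions $j\equiv k+2$, modulo 3.

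In such a state, a hinge in the second sum of (20) is active exactly on the adjacent pairs $(16,-1)$. The Newton system therefore splits into these pairs and single coordinates. For a pair, the Newton point solves, up to $O(\mu)$,
$$1+z_j+\tfrac23r=0,\qquad1+\tfrac13r=0,\qquad r=\tfrac13(2z_j+z_{j+1})-9.$$
This gives the following rules.

- An adjacent pair $(16,-1)$ becomes $(1,16)$.
- Any other coordinate with value 1 or 16 becomes $-1$.
- Every remaining coordinate becomes $-1/\mu$.

The errors $O(\mu)$ do not accumulate, because the Newton point depends only on the active set. The two claims follow by induction.

Say that a coordinate *falls* when it first takes the value $-1/\mu$. The rules involve only nearest neighbors. By induction, at each time $k\le m/2$ the coordinates $j<k$ have fallen, and the coordinates $k,\dots,m-k+1$ show the periodic pattern beginning with $-1$. So coordinate $k$ falls at step $k$. We take $\bar k=\lfloor m/2\rfloor$.

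Let $f_k\ge1$ be the number of coordinates that fall at step $k$. Then
$$D(z^k)=f_k/\mu+O(m),\qquad\varphi(z^k)=-\frac1{2\mu}\sum_{i<k}f_i+O(m).$$
Hence $E(z^k,1)\le-(\frac12-\sigma)p/20+O(m)$, and (R3) holds if $\delta$ is small. Condition (R1) is clear from the listed values. Condition (R2) holds because $S=8m/3+O(1)$ and no coordinate rises by more than 18. The coordinate about to fall gives $\|\nabla\varphi(z^k)\|\ge1/2$.

At most $2k$ coordinates have fallen by time $k$, and at least $\bar k$ have fallen by the end of the run. So for $k\le m/10$, the decrease achieved is at most a fraction $2/5+O(1/p)$ of the total decrease along the run. Proposition 3.3 now gives the result. □

The order $n$ is sharp for such runs. By (3), (5) and Lemma 3.1, an accepted full step with $\|g^k\|<\eta$ lowers $\theta$ by at least $\sigma(1-\eta)^2\mu_0(\theta(y^k)-\theta^*)$.

### 4.2 The undamped case

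In the tables of [13], Newton's method never shortens a step. Nevertheless the line search cannot be omitted.

**Theorem 4.2** *For every sufficiently large $n$ there is $G\in\mathcal G_n$ for which the iteration*
$$y^{k+1}=y^k-F'(y^k)^{-1}\big(F(y^k)-e\big),\qquad y^0=0,$$
*is well defined and does not converge. Its residuals are bounded away from zero.*

**Proof.** Take (20) with $p=\lfloor n/16\rfloor$ and $m=3$, and add the hinge $(2z_3+z_1)/3-9$. There are four classes of hinges. The rules above now apply cyclically. Up to $O(\mu)$, they give the infinite run
$$(-1,1,16)\to(16,-1,1)\to(1,16,-1)\to(-1,1,16)\to\cdots$$
Condition (R1) holds, and (R2) holds because $S=8+16\mu$. At every point of the run, $\|\nabla\varphi\|\ge1$.

Apply Proposition 3.3 with exact solves and prescribed steps $t_k=1$. The matrices $F'(y^k)$ exist, and they are nonsingular by Lemma 3.1. We obtain $\|g^k\|\ge1/(8\lambda)$ for all $k$. Since $\|y^{k+1}-y^k\|\ge\|g^k\|$, the sequence does not converge. □

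## 5 Conclusion

On unit-diagonal matrices with entries in $[-1,1]$, from the standard start, Newton's method with Armijo backtracking can spend order $n^2$ iterations on halving the dual error, and never needs more. Its quadratic convergence theorem therefore cannot be strengthened to an iteration bound of the form $n^{2-\delta}\operatorname{polylog}(n/\epsilon)$ with $\delta>0$. Changing how rejected steps are handled still leaves a lower bound of order $n$, and removing the line search can destroy convergence.

The examples are large and carefully tuned, and their residuals are polynomially small. They do not conflict with the observed efficiency of the method. We have not determined the worst case at a fixed absolute tolerance, nor whether the logarithm in the upper bound of Corollary 3.7 is needed.

## References

[1] N. F. Armijo, Y. Bello-Cruz and G. Haeser, *A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem*, arXiv:2401.04657, 2024.

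[2] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. 134 (2012), pp. 349–364.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] R. Borsdorf and N. J. Higham, *A preconditioned Newton algorithm for the nearest correlation matrix*, IMA J. Numer. Anal. 30 (2010), pp. 94–107.

[5] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004, Section 9.5.

[6] S. Boyd and L. Xiao, *Least-squares covariance matrix adjustment*, SIAM J. Matrix Anal. Appl. 27 (2005), pp. 532–546.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. 20 (2010), pp. 2833–2852.

[8] J.-P. Dussault, M. Frappier and J. Ch. Gilbert, *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem*, EURO J. Comput. Optim. 7 (2019), pp. 359–380.

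[9] N. J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[10] J. Malick, *A dual approach to semidefinite least-squares problems*, SIAM J. Matrix Anal. Appl. 26 (2004), pp. 272–284.

[11] V. Noferini and F. Poloni, *Matrix nearness problems revisited*, arXiv:2610.40313, 2026.

[12] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[13] H. Qi and D. Sun, *Quadratic convergence and numerical experiments of Newton's method for computing the nearest correlation matrix*, preprint, February 2005. Published as *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 360–385. References to the algorithm and the tables are to the preprint.

[14] J. R. Schrieffer and P. A. Wolff, *Relation between the Anderson and Kondo Hamiltonians*, Phys. Rev. 149 (1966), pp. 491–492.

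[15] B. Shea and M. Schmidt, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809, 2024.
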